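# Crucial Atoms in Stepwise Computations of Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepping debugs an answer-set program by applying its ground rules one at a time. An unstable intermediate state is reported through its unfounded sets, which do not tell the user which atoms matter. Since the user chooses the order of the rules, we ask how few atoms can be made responsible. The *deficit* of a state is the number of atoms that must be assumed, besides those with no supporting rule yet, to make the state stable.

We determine the worst-case deficit for answer sets with $n$ atoms under the best rule order, using the FLP-style semantics of stepping. It is 0 for normal abstract-constraint programs with convex bodies. With disjunction or non-convex bodies, it is exactly 1 (for large $n$) if every constraint atom in a head mentions at most one atom. It becomes $\Theta(n)$ once choice heads with two atoms are admitted as well.

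For ordinary disjunctive programs, deciding whether deficit 0 is attainable is $\Sigma_2^P$-complete. Some of these programs force every computation of their answer set through a state with exponentially many minimal unfounded sets, all of linear size. Yet an order can be found in polynomial time in which all non-singleton minimal unfounded sets of each state share an atom.

## 1 Introduction

Answer-set programming (ASP) has no control flow that a debugger could follow. The *stepping* technique of Oetsch, Pührer, and Tompits (2018) lets the user supply one. In each step, the user picks an active rule and fixes the truth values of its atoms. The resulting state records the sets of true atoms that the rules applied so far leave unfounded. Some programs can only be stepped through if such sets are tolerated for a while.

Oetsch et al. point out that an unfounded set does not reveal which of its atoms are crucial. They suggest studying other representations, such as elementary loops, as well as jumps to unstable states. In this paper, we look at a different resource, the order of the steps. Consider the following program, whose only answer set is $\{a,b,c\}$.

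```
a | b.     c :- a.     c :- b.     a :- c.     b :- c.
```

After applying `a | b`, `c :- a`, and `a :- c`, the minimal non-empty unfounded sets are $\{b\}$ and $\{a,c\}$. The first is easy to understand, as no rule has supported $b$ yet. The second is a loop whose atoms both appear to be derived. If the rules are instead applied in the order listed, only singletons occur as minimal sets. The debugger could then simply display a list of *pending* atoms.

This leads to our question: **can the rules always be ordered so that pending atoms explain all instability, and if not, how many further atoms are needed?**

We call this number the *deficit*. The table gives its worst-case value under the best order, for answer sets with at most $n$ atoms and large $n$. Heads are *unary* if each constraint atom in them mentions at most one atom, as in ordinary disjunctive programs.

| | unary heads | arbitrary heads |
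|---|---|---|
| no disjunction, convex bodies | 0 | 0 |
| disjunction or non-convex bodies | 1 | $\Theta(n)$ |

Thus, with unary heads, one further atom suffices, whatever aggregates occur in bodies. For ordinary disjunctive programs, we show that avoiding this atom is a $\Sigma_2^P$-complete problem. We also show that the elementary loops it accounts for can be exponentially many and large in every order. The linear bound already arises from choice rules $\{a,b\}\leftarrow B$, although splitting them into two rules changes no answer set.

### Outline

Section 2 recalls the stepping framework. Section 3 introduces the deficit and shows how to keep it small. Section 4 contains the lower bounds and the classification. We discuss related work in Section 5 and conclude in Section 6. The longer proofs are in Appendix A.

## 2 Background

We follow Oetsch et al. (2018). All programs are finite and ground.

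### 2.1 Syntax and Satisfaction

A *C-atom* is a pair $A=\langle D_A,C_A\rangle$, where $D_A$ is a finite set of atoms and $C_A\subseteq 2^{D_A}$. An interpretation $I$, that is, a set of atoms, satisfies $A$ if $I\cap D_A\in C_A$. An atom $a$ is identified with the *elementary* C-atom $\langle\{a\},\{\{a\}\}\rangle$. The *choice atom* $\{a,b\}$ is $\langle\{a,b\},2^{\{a,b\}}\rangle$.

A *literal* is a C-atom or its default negation. It is *convex* if, whenever it holds in $J$ and in $I\supseteq J$, it holds in every set between them.

A *rule* $r$ has a head $H(r)$, a set of C-atoms read disjunctively, and a body $B(r)$, a set of literals. Its domain $D_r$ consists of all atoms it mentions. The rule is *active* under $I$ if $I\models B(r)$. It is *violated* if it is active and no member of $H(r)$ holds, and *satisfied* otherwise. We write $P^I$ for the set of rules of a program $P$ that are active under $I$.

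A program is *normal* if no head has more than one C-atom, and *positive* if it has no negation. It is *elementary* if all its C-atoms are elementary, so elementary programs are the ordinary disjunctive programs. It has *unary heads* if $|D_A|\le 1$ for every C-atom $A$ in a head.

### 2.2 External Support and Answer Sets

**Definition 1.** Let $r$ be active and satisfied under $I$, and let $X\subseteq I$. Then $r$ *supports* $X$ with respect to $I$ if

1. $I\setminus X\models B(r)$, and
2. $X\cap D_A\neq\emptyset$ for every $A\in H(r)$ with $I\models A$.

We say that $r$ supports an atom $a$ if it supports $\{a\}$.

For such $r$ and $X$, this is the notion of external support of Oetsch et al. Their remaining condition follows from the second item, because some head C-atom is true.

Given a model $I$ of $P$, a set $X\subseteq I$ is *unfounded in $P$* if no rule of $P^I$ supports it. A model $I$ is an *answer set* iff no non-empty subset of $I$ is unfounded (Oetsch et al. 2012).

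We often use the following special case. If $r$ is positive and elementary and $D_r\subseteq I$, then $r$ supports $X$ iff $I\setminus X$ violates $r$.

### 2.3 States and Computations

A *state* $S$ consists of a set $P_S$ of rules, disjoint sets $I_S$ and $I_S^-$ of true and false atoms, and a collection $\Upsilon_S$. The rules of $P_S$ mention only assigned atoms and are active and satisfied under $I_S$. The collection $\Upsilon_S$ consists of the subsets of $I_S$ that are unfounded in $P_S$, which we call *unfounded in $S$*. The state is *stable* if $\Upsilon_S=\{\emptyset\}$.

A *step* adds a new rule that is currently active. It assigns the unassigned atoms of this rule so that the rule stays active and is satisfied. A *computation* is a sequence of states linked by steps. It is *rooted* if it starts with no rules and no assigned atoms, and *complete* for $P$ if its final state $S$ has $P_S=P^{I_S}$.

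Truth values never change during a computation. Hence a rooted complete computation is determined by its final interpretation and the order of its rules.

**Definition 2.** Let $I$ be a model of $P$. For a sequence $r_1,\dots,r_m$ of distinct rules of $P^I$, put $I_j=I\cap(D_{r_1}\cup\dots\cup D_{r_j})$. The sequence is a *partial schedule* for $I$ if $I_{j-1}\models B(r_j)$ for all $j$. It is a *schedule* if, moreover, it lists all of $P^I$ and $I_m=I$.

Schedules for $I$ correspond exactly to rooted complete computations ending in $I$. We write $S_j$ for the state with rules $r_1,\dots,r_j$ and true atoms $I_j$. Every answer set has a schedule, by the completeness theorem of Oetsch et al. (2018).

Whether $r$ supports $X$ depends only on $I\cap D_r$ and $X\cap D_r$. This gives the following facts, which we use without further mention.

- A set $X\subseteq I_j$ is unfounded in $S_j$ iff none of $r_1,\dots,r_j$ supports it with respect to $I$.
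- If none of these rules supports a set $X\subseteq I$, then $X\cap I_i$ is unfounded in $S_i$ for all $i\le j$.

Also, once $I_j=I$, the remaining rules can be applied in any order. In an elementary program, an atom always enters the interpretation through the head of a rule.

## 3 Pinpointing Instability

### 3.1 Cores and Deficits

**Definition 3.** Let $S$ be a state.

- A *core* of $S$ is a minimal non-empty member of $\Upsilon_S$. It is *proper* if it has at least two atoms.
- An atom $a$ is *pending* in $S$ if $\{a\}\in\Upsilon_S$.
- The *deficit* $\delta(S)$ is the least size of a set of atoms that meets every proper core of $S$.

For an answer set $I$ of $P$, the deficit $\delta(P,I)$ is the minimum of $\max_j\delta(S_j)$ over all schedules for $I$.

A proper core contains no pending atom. Hence a set $Z$ meets all proper cores iff every non-empty unfounded set contains a pending atom or an atom of $Z$. Equivalently, $S$ becomes stable when the pending atoms and the atoms of $Z$ are added as facts. In this sense, $Z$ is a set of crucial atoms.

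For elementary programs, the cores are the *elementarily unfounded sets* of Gebser, Lee, and Lierler (2011, Theorem 2 and its disjunctive version). In particular, they are elementary loops of $P_S$.

### 3.2 Normal Programs with Convex Bodies

Oetsch et al. obtain computations with only stable states for normal convex programs that are absolutely tight, and they show that tightness cannot be dropped. The usual bottom-up construction (cf. Liu and Truszczyński 2006) shows that, without tightness, pending atoms are all that is needed.

**Theorem 1.** Let $P$ be a normal program whose body literals are convex, and let $I$ be an answer set of $P$. Then $\delta(P,I)=0$.

*Proof.* We build a partial schedule together with a set $F\subseteq I_j$, namely the set of true atoms mentioned in the heads applied so far. We maintain that the unfounded sets of $S_j$ are exactly the subsets of $I_j\setminus F$, so that $\delta(S_j)=0$.

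If $F\ne I$, choose a rule $r$ that supports $I\setminus F$, and let $A$ be its head. The rule is new, because $D_A$ meets $I\setminus F$. Both $F$ and $I$ satisfy $B(r)$. By convexity, so does every set between them, including $I_j$.

Apply $r$ and put $F'=F\cup(I\cap D_A)$. A set that meets $F$ is supported by an earlier rule. A set that avoids $F$ and meets $F'$ is supported by $r$. A set that avoids $F'$ meets no applied head and is therefore unfounded. So the invariant is preserved.

When $F=I$, the state is stable, and the remaining rules keep it stable. ∎

### 3.3 Focused Schedules

Now let $P$ have unary heads and arbitrary bodies. If $r$ supports an atom $a$, then a true head C-atom of $r$ has domain $\{a\}$. Consequently:

> (∗) If $r$ supports $a$, then every set supported by $r$ contains $a$. In particular, $r$ supports at most one atom.

The idea is to introduce all atoms first and then to settle the pending ones one at a time. Since stepping is meant for debugging, we do not assume that the target is an answer set.

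**Definition 4.** Let $I$ be a model of a program $P$ with unary heads. A *focused schedule* for $I$ is built in three phases.

1. While $I_j\ne I$, apply a rule of $P^I$ that supports $I\setminus I_j$. Let $G$ be the set of atoms pending at the end of this phase.
2. Apply all remaining rules of $P^I$ that support no atom of $G$.
3. For each $g\in G$ in turn, apply all rules of $P^I$ that support $g$. These rules form the *block* of $g$.

For elementary programs, Phase 1 just applies rules of $P^I$ that the current interpretation violates.

**Theorem 2.** Let $P$ have unary heads, and let $I$ be a model of $P$.

(i) Using polynomially many evaluations of C-atoms, the construction either yields a schedule or halts in Phase 1 with a non-empty set that is unfounded in $P$.

(ii) In a focused schedule, the states of Phases 1 and 2 have no proper core.

(iii) Let $S$ be reached by a rule of the block of $g$. Then every proper core of $S$ contains $g$ or is unfounded in $P$. If the block is finished in $S$, then every proper core of $S$ is unfounded in $P$.

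*Proof.* (i) A rule that supports $I\setminus I_j$ is active under $I_j$. Each of its true head C-atoms has a domain $\{b\}$ with $b\in I\setminus I_j$. So the rule is new and enlarges the interpretation. If there is no such rule, then $I\setminus I_j$ is unfounded in $P$.

After Phase 1, any order is admissible. The blocks are disjoint by (∗), and they contain no rule of Phase 1 by the definition of $G$.

(ii) Let $X\neq\emptyset$ be unfounded in a state of Phase 1 or 2, and let $i$ be least with $X\cap I_i\ne\emptyset$. Then $r_i$ belongs to Phase 1.

Consider $a\in X\cap I_i$. No earlier rule mentions $a$. The true head C-atoms of later rules of Phase 1 mention only atoms outside $I_i$. Hence either $a\in G$ or $r_i$ supports $a$.

Suppose $X\cap I_i$ avoids $G$. By (∗), it consists of a single atom $a$, which $r_i$ supports. Then $X\cap D_{r_i}=\{a\}$, so $r_i$ supports $X$, a contradiction. Thus $X$ contains an atom of $G$. This atom is pending, as no rule of its block has been applied.

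(iii) Let $X$ be a proper core of $S$. The atoms of $G$ that come after $g$ are pending in $S$, so they are not in $X$. By (∗), no rule of their blocks supports $X$. If $g\notin X$, or if the block of $g$ is finished, then no remaining rule of that block supports $X$ either. Hence $X$ is unfounded in $P$. ∎

**Corollary 1.** If $P$ has unary heads and $I$ is an answer set of $P$, then $\delta(P,I)\le1$.

Theorem 2 also identifies useful jumps to unstable states. Suppose a debugger applies each block as one jump. Then every proper core that the user sees is a real reason why $I$ is not an answer set.

### 3.4 Disjunctive Programs of Deficit Zero

**Corollary 2.** Let $P$ be elementary. Suppose that every atom occurring in a head with at least two atoms occurs in the head of at most one further rule. Then $\delta(P,I)=0$ for every answer set $I$.

*Proof.* In a focused schedule, an atom $g\in G$ enters through the head of a rule that does not support it. As $g$ is not in the positive body of that rule, the head contains another true atom. So the block of $g$ has at most one rule, and Theorem 2 excludes proper cores. ∎

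The corollary covers the saturation programs by which Eiter and Gottlob (1995) prove $\Sigma_2^P$-hardness. There, each guessed atom $y$ has at most the further rule $y\leftarrow w$. High complexity alone therefore does not force a proper core on the user. Short rules do not either.

**Proposition 1.** Let $P$ be elementary, and suppose the head and positive body of each rule together have at most two atom occurrences. Then $\delta(P,I)=0$ for every answer set $I$.

## 4 Unavoidable Cores

### 4.1 Exponentially Many Elementary Loops

The preceding results suggest that a sufficiently clever order might avoid proper cores in every elementary program. This fails with three atoms per rule and two supporting rules per atom.

**Theorem 3.** For every $m\ge1$, there is a positive elementary program $P_m$ with $32m+24$ atoms and the following properties.

(i) The set $I$ of its atoms is its only model over these atoms.

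(ii) Every rule has at most three atoms, and every atom is supported by at most two rules.

(iii) Every schedule for $I$ passes through a state that has at least $2^m$ cores, and all cores of that state have more than $m$ atoms.

*Proof.* We use the following balanced cyclic Gray code (cf. Bhat and Savage 1996):

```
0000 1000 1100 1101 1111 1110 1010 0010
0110 0100 0101 0111 0011 1011 1001 0001
```

It lists every vector of $\{0,1\}^4$ once. Consecutive vectors differ in one position, and each position changes four times around the cycle.

Take eight *guess atoms* $x_i^0,x_i^1$ and the four facts $x_i^0\lor x_i^1$. For a vector $v$, let $[v]=\{x_i^{v_i}\mid 1\le i\le4\}$, and let $v^+$ be the next vector on the cycle. Let $h_v$ be the only atom of $[v^+]\setminus[v]$. Every guess atom is $h_v$ for exactly two vectors $v$.

For each $v$, write $[v]\cap[v^+]=\{b_1,b_2,b_3\}$. Take a fresh atom $e_v$ and put $L_{v,0}=\{e_v,b_3\}$. Take further layers $L_{v,1},\dots,L_{v,m}$ of two fresh atoms each. Add the *auxiliary rules*
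$$e_v\leftarrow b_1,b_2 \qquad\text{and}\qquad p\leftarrow L_{v,i-1}\quad(p\in L_{v,i},\ 1\le i\le m),$$
and the *exit rule* $\rho_v\colon\ h_v\leftarrow L_{v,m}$.

Property (ii) is immediate. A model includes some $[v]$. It then includes the fresh atoms of $v$, and hence $[v^+]$. Going around the cycle gives (i).

Fix a schedule. Let $\rho_v$ be its last exit rule, and let $S$ be the state just before $\rho_v$. The bodies of all exit rules hold in $S$. A fresh atom can only enter through its own rule, so all auxiliary rules are in $P_S$. Every guess atom is the head of an exit rule in $P_S$. In particular, $I_S=I$.

*The state $S$ is unstable.* Let $J$ be the closure of $[v]$ under the auxiliary rules. The body of $\rho_u$ holds in $J$ iff $[u]\cap[u^+]\subseteq[v]$, that is, iff $v\in\{u,u^+\}$. If $v=u^+$, then $h_u\in J$. So $J$ violates no rule other than $\rho_v$, and the non-empty set $I\setminus J$ is unfounded in $S$.

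*Every core is large.* If a core $X$ contains the head of a normal rule of $P_S$, then it meets the body of that rule. Following auxiliary rules downwards, we find a guess atom in $X$. This atom is the head of some $\rho_u\in P_S$. Therefore $X$ meets each of $L_{u,m},\dots,L_{u,1}$, and $|X|>m$.

*There are many cores.* The two atoms of a layer $L_{u,i}$ with $i\geq 1$ always occur together in bodies. If $X$ contained both, deleting one would leave a non-empty unfounded set. So $X$ contains exactly one of them. Exchanging the two atoms maps $P_S$ to itself. Doing this independently in the $m$ layers gives $2^m$ distinct cores. ∎

Thus, passing from unfounded sets to elementarily unfounded sets does not give a short description of states, even under the best order. In a focused schedule for $P_m$, however, all these cores share one atom.

### 4.2 Deciding the Deficit

By Corollary 1, an answer set of an elementary program has deficit 0 or 1. Telling these cases apart is hard even if the answer set is known.

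**Theorem 4.** Given an elementary program $P$ and an interpretation $I$, deciding whether $I$ is an answer set with $\delta(P,I)=0$ is $\Sigma_2^P$-complete. Hardness holds for positive programs whose only model over their atoms is the set $I$ of all these atoms.

So the focused schedule, which is computed in polynomial time, is within one atom of an optimum that is $\Sigma_2^P$-hard to determine.

### 4.3 Choice Rules

A rule $\{a,b\}\leftarrow B$ can support two atoms at once, so (∗) fails. Settling one atom may then start work on another. With such rules arranged along an expander graph, many atoms are unfinished at the same time.

**Theorem 5.** For every $s\ge1$, there is a program $Q_s$ with $132s$ atoms and $O(s)$ rules such that the set $I$ of its atoms is an answer set with $\delta(Q_s,I)>s$. Every rule has at most 24 atoms. It is a disjunctive fact over atoms, or has the form $a\leftarrow B$ or $\{a,b\}\leftarrow B$ for a set $B$ of atoms.

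The rule $\{a,b\}\leftarrow B$ supports exactly the sets supported by $\{a\}\leftarrow B$ or by $\{b\}\leftarrow B$, where $\{a\}$ and $\{b\}$ are one-atom choices. Splitting the choice rules of $Q_s$ therefore preserves the answer sets. By Corollary 1, it lowers the deficit to at most 1.

### 4.4 The Classification

Consider three language features:

- (D) heads with more than one C-atom;
- (N) non-convex body literals;
- (W) head C-atoms that mention more than one atom.

For a set $\mathcal F$ of features, let $\delta_{\mathcal F}(n)$ be the maximum of $\delta(P,I)$, where $P$ uses only features from $\mathcal F$ and $I$ is an answer set of $P$ with $|I|\le n$.

**Theorem 6.**

(i) If $\mathcal F$ contains neither (D) nor (N), then $\delta_{\mathcal F}(n)=0$.

(ii) If $\mathcal F$ contains (D) or (N), but not (W), then $\delta_{\mathcal F}(n)=1$ for $n\ge56$.

(iii) If $\mathcal F$ contains (D) or (N), and also (W), then $\delta_{\mathcal F}(n)=\Theta(n)$.

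*Proof.* The upper bounds are Theorem 1, Corollary 1, and the trivial bound $n$. If (D) is available, the lower bounds are given by $P_1$ and $Q_s$.

Otherwise, note that all disjunctive rules of these programs are facts $\bigvee H$ with $H\subseteq I$. Replace each such fact by
$$a\leftarrow\langle H,\{\emptyset,H\}\rangle\qquad\text{for some }a\in H.$$
The new rule has the same domain and is active and satisfied under $I$. Like the fact, it supports exactly the sets that include $H$. So $I$ remains an answer set. Every schedule of the new program yields a schedule of the old one with the same unfounded sets, so the deficit does not decrease. ∎

## 5 Related Work

The closest work is that of Oetsch et al. (2018), from which we take states and computations. They show that the final state of a complete computation does not depend on the rule order, and they give a sufficient condition for avoiding unstable states altogether. Our results concern what the order can achieve when instability is unavoidable. We know of no earlier bounds on the minimal unfounded sets of intermediate states. The survey by Eiter, Geibinger, and Saribatur (2026) places stepping among current explanation methods.

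Gebser et al. (2011) relate minimal unfounded sets to elementary loops of a fixed program. Lifschitz and Razborov (2006) explain, under a complexity assumption, why translations by loop formulas can be exponentially large. Theorem 3 is of a different kind. The final state has no core at all, and the bound holds for some prefix of every admissible order.

Wang et al. (2023) explain answer sets of disjunctive programs by *witnesses*, which are minimal sets of rules from which atoms follow by resolution. Wang et al. (2025) extend this approach to C-atoms under another semantics. A step of a witness may use many rules at once, whereas the deficit measures the states between single rules. The assumption sets of Pontelli, Son, and Elkhatib (2009) consist of atoms assumed false. Our crucial atoms are true atoms whose foundedness is assumed temporarily. Liu et al. (2010) study computations for normal programs with C-atoms, but these do not carry unfounded sets.

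Several ingredients of our constructions are standard:

- Saturation is due to Eiter and Gottlob (1995).
- Non-convex literals are known to play the role of disjunction (Faber, Pfeifer, and Leone 2011; Alviano and Faber 2013). The literal used in Theorem 6 appears, for two atoms, in an example of Oetsch et al. (2018).
- Layers of two atoms are a common way to obtain exponentially many minimal sets. Thapa and Staab (2026) use them for minimal supports in Datalog.
- The graph in Theorem 5 comes from the usual probabilistic construction of expanders (see Hoory, Linial, and Wigderson 2006).

## 6 Conclusion

We asked how many atoms, beyond those still lacking any support, are needed to account for the instability met during stepping. Depending on the language, the worst-case answer is none, one, or linearly many.

For programs with unary heads, the results suggest a simple design for a debugger. It orders the rules as in a focused schedule and displays the pending atoms together with the atom of the current block. Any non-empty unfounded set that avoids these atoms is unfounded in the whole program. Unconstrained choice heads should be split beforehand.

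Our results bound what has to be displayed, and they do not make stability checking cheaper. We have not implemented focused schedules. It remains to study how they combine with steps and jumps through non-ground rules.

## Appendix A Remaining Proofs

**Proposition 1.** *Let $P$ be elementary, with at most two atom occurrences in the head and positive body of each rule. Then $\delta(P,I)=0$ for every answer set $I$.*

*Proof.* Consider a partial schedule that ends in a stable state with interpretation $K\ne I$. It suffices to extend it, through states of deficit 0, to a stable state with a larger interpretation. Note that all unfounded sets of later states avoid $K$.

Draw an arc $a\to b$ between atoms of $I\setminus K$ if $P^I$ has a rule with head $a$ and positive body $\{b\}$. Once this rule is applied, every unfounded set containing $a$ contains $b$. Let $C$ be a strongly connected component without outgoing arcs, and let $r$ support $C$.

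Suppose $r$ has only one true head atom $a$. Its positive body avoids $C$, and no arc leaves $C$, so the positive body lies in $K$. Applying $r$ gives a stable state with interpretation $K\cup\{a\}$.

Otherwise, $r$ has two head atoms $s,t\in C$ and an empty positive body. Apply $r$. Next, apply the rules of a simple path from $t$ to $s$, last arc first. Then do the same for a simple path from $s$ to $t$, skipping rules already applied. Each rule is active when its turn comes.

The final rule belongs to the arc leaving $s$, and $s$ is pending until it is applied. In the states before it, every true atom outside $K$ either reaches $s$ along applied arcs, or is $t$ and still pending. So these states have deficit 0.

After the final rule, a non-empty unfounded set would contain $s$ and hence $t$. It would then be supported by $r$. So the state is stable. ∎

**Theorem 4.** *Deciding whether $I$ is an answer set of an elementary program $P$ with $\delta(P,I)=0$ is $\Sigma_2^P$-complete, even for positive programs whose only model over their atoms is the set $I$ of all these atoms.*

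*Proof.* For membership, check that $I$ is a model and guess a schedule. It is a coNP condition that the final state is stable and that every non-empty unfounded set of every state contains a pending atom.

For hardness, we reduce from the truth of $\Phi=\exists y_1\dots y_k\,\forall x_1\dots x_n\,\varphi$, where $\varphi$ is a non-empty disjunction of conjunctions of literals (Wrathall 1976).

*Construction.* Let $\ell$ be the least positive integer with $2^{\ell-1}\ge4(\ell+2n)$. Let $Z$ consist of the variables $x_i$, copies $x_i'$, and selectors $s_1,\dots,s_\ell$. The atoms are:

- the *guess atoms* $z^0,z^1$ for $z\in Z$;
- the atoms $y_j^0,y_j^1$;
- the atoms $t,w,w',\mathit{sat}$.

For $v\in\{0,1\}^\ell$, let $[v]=\{s_i^{v_i}\mid 1\le i\le\ell\}$. Choose a map $f\colon\{0,1\}^\ell\to Z$ such that each guess atom $z^b$ has at least two vectors $v$ with $f(v)=z$ and $z^b\notin[v]$. This can be done greedily, since $4|Z|$ vectors are needed and each guess atom has at least $2^{\ell-1}$ candidates.

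For a disjunct of $\varphi$, let $T$ be the corresponding set of atoms, with superscript 1 for positive and 0 for negative literals. Let $T'$ be the same set over the copies $x_i'$. The program $P$ has the following rules, for all $z$, $j$, $b$, $T$, and $v$:

1. $z^0\lor z^1$, and the fact $t$;
2. $\mathit{sat}\leftarrow z^0,z^1$;
3. $y_j^b\leftarrow\mathit{sat}$;
4. $y_j^b\lor t\leftarrow y_j^{1-b}$;
5. $w\leftarrow T$, $\ w'\leftarrow T'$, and $\mathit{sat}\leftarrow w,w'$;
6. $z^b\leftarrow\mathit{sat}$;
7. $f(v)^b\leftarrow[v]$, provided $f(v)^b\notin[v]$.

The construction takes polynomial time. Every model of groups 1, 2, and 7 includes some $[v]$, hence both atoms of $f(v)$, and hence $\mathit{sat}$. It follows that the set $I$ of all atoms is the only model of $P$.

*If $\Phi$ is true, then $\delta(P,I)=0$.* Let $\sigma$ be a witnessing assignment, and let $Y=\{y_j^{\sigma_j}\mid 1\le j\le k\}$. Apply the rules in the following order:

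- groups 1 and 2;
- the rules of group 3 with head outside $Y$;
- group 4, starting with the rules that introduce $Y$;
- groups 5, 6, and 7;
- the rest of group 3.

Up to the end of group 5, the guess atoms and the atoms of $Y$ are pending once they have entered. Every other atom enters through a normal rule whose body entered earlier. So an earliest atom of any non-empty unfounded set is pending.

Now let $X$ be unfounded in a later state and contain no pending atom. Then $J=I\setminus X$ satisfies all applied rules and contains all pending atoms.

We claim that $\mathit{sat}\in J$. If group 7 is finished, this was shown above. Otherwise, $Y\subseteq J$, and by group 1 the set $J$ includes an assignment to the $x_i$ and one to the $x_i'$. By the choice of $\sigma$, group 5 gives $w,w',\mathit{sat}\in J$.

If a guess atom or an atom $y_j^b$ is not pending, then its rule with body $\mathit{sat}$ has been applied. So all these atoms are in $J$, and then so are $t$, $w$, and $w'$. Hence $X=\emptyset$.

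*If $\Phi$ is false, then $\delta(P,I)>0$.* Fix a schedule. For each $j$, the first of $y_j^0,y_j^1$ to enter must do so through group 3, so it is never pending. Let $y_j^{\sigma_j}$ be the other atom, and define $Y$ as before. The atoms $w$, $w'$, and $\mathit{sat}$ are never pending either, as they enter through normal rules.

Let $z^b\leftarrow[v]$ be the last rule of group 7 in the schedule, and let $S$ be the preceding state. Every guess atom is supported by another rule of group 7. So all guess atoms are true in $S$, and all pending atoms of $S$ lie in $Y\cup\{t\}$.

Choose an assignment $\tau$ to the $x_i$ such that $(\sigma,\tau)$ falsifies $\varphi$. Assume that $z$ is not one of the $x_i$. Otherwise, exchange the roles of the two copies, and of $w$ and $w'$, in what follows. Let $J$ consist of

- $[v]$, $Y$, $t$, and $w'$;
- the atoms $x_i^{\tau_i}$;
- one atom for each $x_i'$, chosen so that $z^b\notin J$.

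Then $J$ contains exactly one atom for each variable of $Z$, and neither $w$ nor $\mathit{sat}$. Inspecting the seven groups shows that $J$ violates only $z^b\leftarrow[v]$.

Hence $I_S\setminus J$ is unfounded in $S$. It contains $z^b$ and no pending atom, so it includes a proper core. ∎

**Theorem 5.** *For every $s\ge1$, there is a program $Q_s$ of the form stated in Section 4.3, with $132s$ atoms, whose set $I$ of atoms is an answer set with $\delta(Q_s,I)>s$.*

*Proof.* Split the atoms into two *sides* of $N=66s$ atoms. Split each side into $3s$ *cells* of 22 atoms. Put $d=6100$.

*The graph.* There is a $d$-regular bipartite multigraph between the sides in which any two $s$-element sets on opposite sides are joined by an edge. To see this, take the union of $d$ independent, uniformly random perfect matchings. One matching misses a given pair of sets with probability at most $(1-s/N)^s\le e^{-s^2/N}$. There are at most $4^N$ pairs, and $4^Ne^{-ds^2/N}<1$ because $d>66^2\ln4$.

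*The program.* A *key* of a cell $V$ is an 11-element subset of $V$. Assign to each key $B$ an atom $h(B)\in V\setminus B$ so that every atom is assigned to at least $d$ keys. This can be done greedily, since each atom is avoided by $\binom{21}{11}=352716\ge22d$ keys.

For each cell $V$, take the following rules:

1. $\bigvee H$, for all $H\subseteq V$ with $|H|=12$;
2. $a\leftarrow E$, for all $E\subseteq V$ with $|E|=12$ and all $a\in V\setminus E$;
3. $h(B)\leftarrow B$, for all keys $B$ of $V$.

For each edge $ab$, select keys $B$ and $B'$ with $h(B)=a$ and $h(B')=b$, using no key twice. Replace their two rules by
$$\{a,b\}\leftarrow B,B'.$$
Every key $B$ is now *carried* by exactly one rule, either its original rule or a choice rule. This rule supports $h(B)$.

Finally, whenever an edge joins cells $V$ and $V'$, add the facts $a\lor b$ for all $a\in V$ and $b\in V'$. The resulting program $Q_s$ has $O(s)$ rules with at most 24 atoms each, and $I$ is a model of it.

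*$I$ is an answer set.* Suppose an unfounded set $X$ meets a cell $V$. Group 1 gives $|V\cap X|\le11$, and group 2 gives $|V\setminus X|\le11$. So $B=V\setminus X$ is a key. By the binary facts, $X$ avoids every cell adjacent to $V$. Therefore the rule carrying $B$ supports $X$, a contradiction.

*Every key is needed.* For a key $B$ of $V$, only the rule carrying $B$ supports $V\setminus B$. Indeed, no disjunctive fact has all its atoms in $V\setminus B$. The body of every rule of group 2 for $V$ meets $V\setminus B$, and so does every other key of $V$. The heads of all remaining rules avoid $V$.

*The lower bound.* Fix a schedule. For each cell $V$, let $f_V$ be the least index such that every atom of $V$ is supported by one of $r_1,\dots,r_{f_V}$. Let $a_V\in V$ be an atom first supported at this index. Let $\ell_V$ be the index of the last rule carrying a key of $V$. Then $f_V\le\ell_V$.

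At time $j$, call $V$

- *fresh* if $j<f_V$,
- *open* if $f_V\le j<\ell_V$, and
- *finished* if $\ell_V\le j$.

If $V$ is open, then $V\subseteq I_j$ and no atom of $V$ is pending. Moreover, the rule carrying some key $B$ of $V$ is still missing, so $V\setminus B$ is unfounded. Thus every open cell includes a proper core of $S_j$.

Suppose an edge joins $a_V$ and $a_{V'}$, and let $r_i$ be its choice rule. This rule supports $a_{V'}$ and carries a key of $V$, so $f_{V'}\le i\le\ell_V$. Hence $V'$ cannot be fresh while $V$ is finished.

Each step finishes at most one cell per side. Let $j$ be the first time at which some side has $s$ finished cells. The other side has at most $s$ finished cells. It also has fewer than $s$ fresh cells, since otherwise an edge would join $a_V$ and $a_{V'}$ for a finished $V$ and a fresh $V'$.

So more than $s$ of its $3s$ cells are open. They include pairwise disjoint proper cores, and therefore $\delta(S_j)>s$. ∎
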